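# Selective inference for quadratic hypotheses in regression models with groups of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard exact tests after forward stepwise with groups allow a selection event that is quadratic in the outcome, but need a null hypothesis that is linear in its mean. We treat hypotheses that are also quadratic, such as statements about prediction risk or about which of two groups explains more. Errors are Gaussian with known variance throughout. Our test is a truncated normal test with a trace correction in each selection inequality. With an explicit allowance computed from the data, it controls selective type 1 error in finite samples for every mean, dimension and quadratic selection event. If the number of inequalities is bounded and the selection probability is bounded below, the suitably tuned test is asymptotically exact whenever the unbiased estimate of the target is asymptotically normal. We also find the sharp universal critical value for concluding that a selected model is the one chosen by the expected criterion. At level 0.05 the data must lie about $2.08\sigma$ inside the selection region, however many models were compared.

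## 1. Introduction

Model selection criteria are estimates of population quantities. A drop in the residual sum of squares estimates the signal explained by a group of variables, and a difference in AIC estimates a difference in prediction risk. Once a model has been chosen, one would like to know how large these quantities are, and whether the choice was correct. Answers that ignore the selection are biased in favor of the winner.

Loftus and Taylor (2015) showed that forward stepwise with groups has selection events described by quadratic inequalities in $y\sim N(\mu,\sigma^2I)$. They used this to test whether a projection of $\mu$ is zero. The quantities above are quadratic functions of $\mu$, often indefinite, and hypotheses about them are curved sets. The usual argument removes nuisance parameters by conditioning on a linear sufficient statistic, and it does not apply to such sets. We give finite-sample selective tests for all of these hypotheses.

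### 1.1. An example where linearization fails

An obvious approach is to take an unbiased estimate $f(y)$ of the target and apply the truncated normal test on the line $y+s\nabla f(y)$. With large groups this can fail completely.

Let $y=(x,z)\in\mathbb R\times\mathbb R^r$ be standard normal, and put $W=(\|z\|^2-r)/\sqrt{2r}$. Take $f=2x-W$, which has mean zero, and select when $q=x+W-c>0$. As $r\to\infty$,
$$
\nabla f^T\nabla q=2-2\|z\|^2/r\to0,\qquad\text{while}\qquad \operatorname{Cov}(f,q)=1 .
$$
The curvature of $q$ along the line also vanishes, so in the limit the linearized test makes no adjustment for selection. Yet $(f,q)$ is asymptotically normal, and selection shifts $f$ by at least $c/2$. Letting $r\to\infty$ and then $c\to\infty$, the selective type 1 error tends to one.

The discrepancy between the inner product and the covariance is a trace. Section 4 puts that trace into the selection inequalities.

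### 1.2. Background: linear hypotheses

We use the selective type 1 error of Fithian, Sun and Taylor (2014). Lee et al. (2016) and Tibshirani et al. (2016) control it exactly for linear contrasts, and Loftus and Taylor (2015) do so for linear subspaces. Yang et al. (2016) obtain a selective lower confidence bound for $\|P\mu\|$, where $P$ is a projection. They note that their argument does not give a two-sided interval.

Markovic, Xia and Taylor (2017) give asymptotic tests when the target and the selection statistics are jointly asymptotically normal. Terada and Shimodaira (2017) give asymptotic selective tests for hypotheses defined by regions. Without selection, curved and quadratic hypotheses are studied by Andrews and Mikusheva (2016), Kline, Saggio and Sølvsten (2020), and Bei and Navjeevan (2026). Our error control holds in finite samples, and our limit theorem needs no normal approximation for the selection statistics.

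Gutmann and Maymin (1987) showed that the largest observation can be declared to have the largest mean without a multiplicity correction. Hung and Fithian (2019) extended this to a class of exponential families, and Sood (2025) to Gaussian vectors with general covariance. Section 5 gives the corresponding sharp result for quadratic comparisons.

### 1.3. The framework

We rescale so that $\sigma=1$, and $y\sim N(\mu,I_n)$ with $\mu$ arbitrary. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and survival function.

**Definition 1.1.** A *quadratic selection event* is a nonempty set
$$
E=\{y:q_j(y)>0,\ j=1,\dots,J\},\qquad q_j(y)=y^TQ_jy+a_j^Ty+b_j,
$$
where each $Q_j$ is symmetric and each $q_j$ is nonconstant. A *quadratic hypothesis* is
$$
H_0:\theta(\mu)\le\theta_0,\qquad \theta(\mu)=\mu^TQ\mu+a^T\mu+b,
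$$
where $Q$ is symmetric and $\theta$ is nonconstant. The *margin* of $y\in E$ is $m(y)=\operatorname{dist}(y,E^c)$.

Up to null sets, these are the events of Loftus and Taylor. The hypothesis may depend on the selected model, since it is then fixed on $E$. The unbiased estimate of $\theta(\mu)$, its variance, and an unbiased estimate of that variance are
$$
f(y)=\theta(y)-\operatorname{Tr}Q,\qquad V=\|\nabla f(\mu)\|^2+2\|Q\|_F^2,\qquad \hat V=\|\nabla f(y)\|^2-2\|Q\|_F^2 .
$$

The main results are Theorem 4.2 (finite-sample validity), Theorem 5.1 (sharp verification of the selected model) and Theorem 6.1 (asymptotic exactness). Their proofs use one-dimensional slices through $E$ that depend on the unknown $\mu$. We show that the data determine enough about these slices to carry out the tests.

## 2. Forward stepwise with groups

Let $P_A$ be the projection onto the columns of the groups in $A$. Given the active set $A$, forward stepwise with penalty $k$ adds the group $g$ when
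$$
y^T(P_{A\cup g}-P_{A\cup g'})y-k\operatorname{Tr}(P_{A\cup g}-P_{A\cup g'})>0 \tag{1}
$$
for every other inactive group $g'$. We assume that distinct candidates give distinct projections. The event that the first $s$ steps follow a given path is then quadratic. So is the event that a given model minimizes the penalized criterion over a finite list of distinct column spaces.

The risk of fitting the model $A$ to an independent copy of the data is
$$
\operatorname{Risk}(A)=\|(I-P_A)\mu\|^2+\operatorname{Tr}P_A .
$$
For AIC, where $k=2$, the left side of (1) has expectation $\operatorname{Risk}(A\cup g')-\operatorname{Risk}(A\cup g)$. Table 1 lists some targets covered by Definition 1.1. None requires the selected linear model to be correct.

**Table 1.** Quadratic targets for a selected model $A$.

| Question | $\theta(\mu)$ | $Q$ |
|---|---|---|
| How much does group $g$ add? | $\mu^T(P_A-P_{A\setminus g})\mu$ | $P_A-P_{A\setminus g}$ |
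| How well does $A$ predict? | $\operatorname{Risk}(A)$ | $I-P_A$ |
| By how much does $A$ beat a rival $B$? | $\operatorname{Risk}(B)-\operatorname{Risk}(A)$ | $P_A-P_B$ |
| Does $A$ explain a fraction $c$ of the signal? | $\mu^T(P_A-cI)\mu$ | $P_A-cI$ |

## 3. Straight slices and a selective interval

The first lemma writes the law of $y$ as a mixture of normal laws on lines, each giving a chosen statistic the same mean. It is a Gaussian form of the localization method of Lovász and Simonovits (1993). The construction is the stochastic localization of Eldan (2013), with a control that holds one quantity fixed, as in Lee and Vempala (2016) and Klartag (2018). We claim no novelty for this device, and include a short proof in discrete time.

**Lemma 3.1.** *Let $F:\mathbb R^n\to\mathbb R$ be continuous with at most polynomial growth. There are random vectors $z,v$ with $\|v\|\le1$, and $t\sim N(0,1)$ independent of $(z,v)$, such that $z+tv\sim N(\mu,I)$ and*
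$$
\int F(z+sv)\varphi(s)\,ds=\mathbb EF(y)\quad\text{almost surely.} \tag{2}
$$

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Put $H(z,C)=\mathbb EF(z+C\xi)$, where $\xi\sim N(0,I)$ is independent of everything else. The function $H$ is continuous.

Fix an integer $N$, set $h=N^{-2/3}$, and start from $(z_0,C_0)=(\mu,I)$. Given $(z_i,C_i)$, choose measurably a unit vector $e$ such that
$$
e^T\,\mathbb E_\xi[\xi F(z_i+C_i\xi)]=0,\qquad \|C_ie\|^2\ge\lambda_2(C_iC_i^T).
$$
Here $\lambda_2$ is the second largest eigenvalue. Such a vector exists in the span of the first two right singular vectors of $C_i$. With a new standard normal variable $\zeta$, set
$$
z_{i+1}=z_i+\sqrt h\,\zeta\,C_ie,\qquad C_{i+1}=C_i\{I-(1-\sqrt{1-h})ee^T\}.
$$
Given the first $i$ steps, $z_{i+1}+C_{i+1}\xi$ has the same law as $z_i+C_i\xi$. Hence each of these vectors is marginally $N(\mu,I)$, and $H_i=H(z_i,C_i)$ is a martingale.

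Expand $\mathbb E_\xi[F(z_i+C_i\xi)\mid e^T\xi]$ in normalized Hermite polynomials $\mathrm{He}_l$, with coefficients $d_l$. Then $d_0=H_i$, and $d_1=0$ by the choice of $e$. Mehler's formula gives
$$
H_{i+1}-H_i=\sum_{l\ge2}h^{l/2}d_l\,\mathrm{He}_l(\zeta).
$$
Each increment therefore has second moment at most $h^2\mathbb EF(y)^2$, and
$$
\mathbb E(H_N-H_0)^2\le Nh^2\,\mathbb EF(y)^2\to0 .
$$

Also $C_{i+1}C_{i+1}^T=C_iC_i^T-hC_iee^TC_i^T$. These matrices decrease, and step $i$ lowers the trace by at least $h\lambda_2(C_iC_i^T)$. Thus $\lambda_2(C_NC_N^T)\le n/(Nh)\to0$.

The pairs $(z_N,C_N)$ are tight, because $\mathbb E\|z_N-\mu\|^2\le n$ and $\|C_N\|\le1$. Any weak limit $(z,C)$ satisfies $z+C\xi\sim N(\mu,I)$, $H(z,C)=\mathbb EF(y)$ and $\operatorname{rank}C\le1$. Write $CC^T=vv^T$. ∎

Applying the truncated $\chi$ test of Loftus and Taylor on these lines gives a first selective interval.

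**Theorem 3.2.** *Let $E$ be any nonempty open set, and let $F$ be twice continuously differentiable with $\|\nabla^2F\|\le2\lambda$ everywhere. For $\ell>0$ put*
$$
R=\sqrt{2\ell}+\ell/m(y). \tag{3}
$$
*For every $\mu$, with probability at least $1-e^{-\ell}$ conditional on $y\in E$,*
$$
|F(y)-\mathbb EF(y)|\le R\,\|\nabla F(y)\|+(1+R^2)\lambda . \tag{4}
$$
*Here $\mathbb EF(y)$ is the unconditional mean.*

*Proof.* Write $y=z+tv$ as in Lemma 3.1. Condition on $z$, $v$, the sign of $t$, and $y\in E$. Then $|t|$ has a truncated $\chi_1$ law, so its survival transform is uniform.

Since $\|v\|\le1$, the truncation set contains the interval from $(|t|-m)_+$ to $|t|$. The survival transform is therefore at most
$$
\frac{\bar\Phi(|t|)}{\bar\Phi((|t|-m)_+)}\le\exp\Big\{-\frac{t^2-(|t|-m)_+^2}{2}\Big\}.
$$
The right side decreases in $|t|$. At $|t|=R$ the negative of its exponent is $R^2/2$ if $R\le m$, and $m(R-m/2)$ otherwise. The first is at least $\ell$. So is the second, as one sees by separating the cases $m\ge\sqrt{2\ell}$ and $m<\sqrt{2\ell}$. Hence $\mathbb P(|t|>R\mid E)\le e^{-\ell}$.

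Now expand $F(z+sv)=F(y+(s-t)v)$ about $y$ in (2). This gives
$$
|\mathbb EF(y)-F(y)+t\,v^T\nabla F(y)|\le\lambda(1+t^2),
$$
which implies (4) when $|t|\le R$. ∎

With $F=f$ and $\lambda=\|Q\|$, inequality (4) is a two-sided selective confidence interval for any quadratic target. It is conservative, because it treats the nearest boundary of $E$ as if it lay in the least favorable direction. In the next section we apply it only to error terms.

## 4. Trace-corrected truncated normal test

### 4.1. An exact pivot on curved slices

Define the affine vector field
$$
u(x)=\tfrac12\{\nabla f(x)+\nabla f(\mu)\}=\nabla f(x)-Q(x-\mu).
$$
It satisfies
$$
(x-\mu)^Tu(x)-\operatorname{div}u(x)=f(x)-\theta(\mu). \tag{5}
$$
This is the field used in the Malliavin–Stein method of Nourdin and Peccati (2009) and in the density formula of Nourdin and Viens (2009). We use its integral curves as slices.

Let $y_s$ solve $dy_s/ds=u(y_s)$ with $y_0=y$, and put
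$$
w_y(s)=\exp\Big[-\int_0^s\{f(y_r)-\theta(\mu)\}\,dr\Big]. \tag{6}
$$
Let $\mathcal G=\{x:\nabla f(x)^Tu(x)>0\}$. For $y\in\mathcal G$, let $I(y)$ be the largest open interval about $0$ on which $y_s\in\mathcal G$. The function $s\mapsto f(y_s)$ increases on $I(y)$. For Borel sets $B$ define
$$
Z_B(y)=\int_{I(y)}1_B(y_s)w_y(s)\,ds,\qquad U(y)=\frac1{Z_E(y)}\int_{I(y)\cap[0,\infty)}1_E(y_s)w_y(s)\,ds .
$$

**Lemma 4.1.** *For $\alpha\in[0,1]$ and every Borel set $B$,*
$$
\mathbb P(y\in E\cap\mathcal G,\ U\le\alpha)=\alpha\,\mathbb P(E\cap\mathcal G),\qquad \mathbb E\big[1_{E\cap\mathcal G}\,Z_B/Z_E\big]\le\mathbb P(B).
$$

*Proof.* Let $\gamma$ be the density of $y$. The map $y\mapsto y_s$ is affine with determinant $e^{s\operatorname{Tr}Q}$. By (5),
$$
w_y(s)=\gamma(y_s)e^{s\operatorname{Tr}Q}/\gamma(y).
$$
So the substitution $x=y_s$ turns $w_y(s)\gamma(y)\,dy$ into $\gamma(x)\,dx$.

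The function $w_y$ is integrable for almost every $y$. If $Q=0$, it is a Gaussian function of $s$. If $Q$ has a positive eigenvalue, then $u(y_s)=e^{sQ}u(y)$ shows that $\|y_s\|$ almost surely grows exponentially as $s\to\infty$. In the remaining case $\operatorname{Tr}Q<0$. This gives integrability at $+\infty$, and the argument at $-\infty$ is symmetric. Since $E$ is open, the set $\mathcal G_0=\{y\in\mathcal G:0<Z_E(y)<\infty\}$ contains almost all of $E\cap\mathcal G$.

For $r\in I(x)$ we have $I(x_r)=I(x)-r$ and $w_{x_r}(s)=w_x(r+s)/w_x(r)$. Hence $Z_E(x_r)=Z_E(x)/w_x(r)$. Substituting $x=y_s$ and $r=-s$,
$$
\mathbb E\Big[1_{E\cap\mathcal G_0}\frac{Z_B}{Z_E}\Big]=\int_{B\cap\mathcal G_0}\int_{I(x)}\frac{1_E(x_r)}{Z_E(x_r)}\,dr\,\gamma(x)\,dx=\mathbb P(B\cap\mathcal G_0). \tag{7}
$$
This proves the second claim.

For the first, take $B=\{y\in E\cap\mathcal G_0:U\le\alpha\}$. As a function of $s$, $U(y_s)$ is the survival function of the density proportional to $1_E(y_s)w_y(s)$ on $I(y)$. Thus $Z_B/Z_E=\alpha$ on $\mathcal G_0$, and (7) gives the result. ∎

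When $Q=0$, the curves are parallel lines and $U$ is the pivot of Lee et al. (2016). When $\theta(\mu)=\|P\mu\|^2$ and $P\mu=0$, they are the rays $(I-P)y+e^sPy$, and $U$ is the $T\chi$ statistic of Loftus and Taylor. In general $U$ depends on $\mu$, so we need a computable bound for it.

### 4.2. Test statistic and finite-sample validity

From now on, gradients without an argument are evaluated at $y$. When $\hat V>0$, put $\tau=\hat V^{1/2}$, $T=\{f(y)-\theta_0\}/\tau$ and
$$
\tilde q_j(s)=q_j\Big(y+\frac{s}{\tau}\nabla f\Big)-\frac{2s}{\tau}\operatorname{Tr}(QQ_j). \tag{8}
$$
With $M=\{s:\tilde q_j(s)>0\text{ for all }j\}$, the trace-corrected statistic is
$$
p_0=\frac{\int_{M\cap[0,\infty)}\varphi(T+s)\,ds}{\int_M\varphi(T+s)\,ds}. \tag{9}
$$
Set $p_0=1$ if $\hat V\le0$.

For finite-sample validity we add an allowance, in the manner of Berger and Boos (1994). Fix $\beta\in(0,1)$, put $\ell=\log\{(2J+3)/\beta\}$, and define $R$ by (3). Note that $\ell\ge1$ and $R\ge1$. Choose $L>0$, which may depend on $y$ but not on $\theta_0$, and set
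$$
\hat\kappa=\|Q\|/\tau,\qquad \eta=10\hat\kappa(R+L)^2,\qquad c_j(y)=\|\nabla q_j(y)\|+\|Q_j\|_F .
$$
Define outer and inner truncation sets, and upper and lower weights, by
$$
S^\pm=\{s\in[-L,L]:\tilde q_j(s)\pm\eta c_j(y)|s|>0\text{ for all }j\},\qquad w^\pm(s)=e^{-Ts-(1\mp3\eta)s^2/2}.
$$
Finally, let
$$
N=\int_{S^+\cap[0,L]}w^+\,ds+\frac{w^+(L)}{T+(1-3\eta)L},\qquad D=\int_{S^-\cap[-L,0]}w^-\,ds,
$$
$$
p=\min\Big\{1,\ \beta+\frac N{N+D}\Big\}. \tag{10}
$$
We use (10) when
$$
\hat V>0,\qquad \hat V\ge\|Q\|_F^2,\qquad \eta\le1/6,\qquad T+(1-3\eta)L>0, \tag{11}
$$
and otherwise set $p=1$.

**Theorem 4.2.** *Let $y\sim N(\mu,I_n)$, let $E$ be a quadratic selection event, and suppose the quadratic hypothesis $\theta(\mu)\le\theta_0$ holds. Then*
$$
\mathbb P(p\le\alpha\mid y\in E)\le\alpha\qquad\text{for all }\alpha\in(0,1).
$$

*Proof.* The statistic $p$ is nonincreasing in $T$, so we may take $\theta_0=\theta(\mu)$. Put $\epsilon=y-\mu$, $q_0=f$ and $Q_0=Q$. For $j=0,\dots,J$ let
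$$
e_j(y)=\nabla q_j(y)^TQ\epsilon-2\operatorname{Tr}(QQ_j).
$$
This is a quadratic polynomial with mean zero. Let $\Omega$ be the event that (4) holds for the $2J+3$ quadratic polynomials $e_j$, $\|Q_jQ\epsilon\|^2$ and $\|Q\epsilon\|^2$. By Theorem 3.2, $\mathbb P(\Omega^c\mid E)\le\beta$.

Fix $y\in E\cap\Omega$ satisfying (11). The next three steps are deterministic. Dividing $f$ by the number $\tau$ only rescales time along the curve, and it changes neither $U(y)$ nor the inequalities defining $\Omega$. We may therefore assume $\tau=1$. Then
$$
\|Q\|=\hat\kappa,\qquad \|Q\|_F\le1,\qquad \|\nabla f\|\le\sqrt3,\qquad \hat\kappa(R+L)^2\le1/60 .
$$

*Step 1: the unobserved terms.* For a matrix $C$, inequality (4) applied to $\|C\epsilon\|^2$ gives
$$
\|C\epsilon\|^2\le\|C\|_F^2+2R\|C\|\,\|C\epsilon\|+(1+R^2)\|C\|^2 .
$$
Solving this, $\|C\epsilon\|\le R\|C\|+\{\|C\|_F^2+(1+2R^2)\|C\|^2\}^{1/2}$. The last expression is at most $\|C\|_F+3R\|C\|$, and also at most $3R\|C\|_F$. Hence
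$$
\|Q\epsilon\|\le1+3R\hat\kappa\le1.05,\qquad \|Q_jQ\epsilon\|\le3R\hat\kappa\|Q_j\|_F . \tag{12}
$$
We have $\nabla e_j=Q\nabla q_j+2Q_jQ\epsilon$ and $\|\nabla^2e_j\|\le4\hat\kappa\|Q_j\|$. So (4) and (12) give
$$
|e_j|\le10R^2\hat\kappa c_j . \tag{13}
$$

*Step 2: the selection inequalities along the curve.* Write $u=u(y)=\nabla f-Q\epsilon$, so that $\|u\|\le2.8$. Put $\rho_s=y_s-y-su$. Since $u(y_s)=e^{sQ}u$, for $|s|\le L$ we have
$$
\|u(y_s)\|\le3,\quad \|y_s-y\|\le3|s|,\quad \|u(y_s)-u\|\le3\hat\kappa|s|,\quad \|\rho_s\|\le\tfrac32\hat\kappa s^2 . \tag{14}
$$
Expanding the quadratic $q_j$ gives the identity
$$
q_j(y_s)-\tilde q_j(s)=-se_j+s^2(Q\epsilon-2\nabla f)^TQ_jQ\epsilon+(\nabla q_j+2sQ_ju)^T\rho_s+\rho_s^TQ_j\rho_s .
$$
By (12)–(14), the four terms are bounded in absolute value by $\hat\kappa c_j|s|$ times, respectively,
$$
10R^2,\qquad 15R|s|,\qquad \tfrac32|s|+9s^2,\qquad s^2 .
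$$
These sum to at most $10(R+L)^2$. Thus
$$
|q_j(y_s)-\tilde q_j(s)|\le\eta c_j|s|\quad\text{for }|s|\le L, \tag{15}
$$
and so $S^-\subset\{s\in[-L,L]:y_s\in E\}\subset S^+$.

*Step 3: the density along the curve.* We have $\nabla f^Tu=\hat V-e_0=1-e_0$ and $c_0\le3$. By (13) and (14), for $|s|\le L$,
$$
\Big|\frac{d}{ds}f(y_s)-1\Big|=|\nabla f(y_s)^Tu(y_s)-1|\le30\hat\kappa R^2+24\hat\kappa L\le3\eta\le\tfrac12 . \tag{16}
$$
It follows that $y\in\mathcal G$ and $[-L,L]\subset I(y)$. Integrating (16) twice in (6) gives $w^-\le w_y\le w^+$ on $[-L,L]$.

For $s>L$ in $I(y)$, monotonicity gives $f(y_s)-\theta_0\ge T+(1-3\eta)L$. The integral of $w_y$ over these $s$ is therefore at most the second term of $N$.

Steps 2 and 3 show that $U\le N/(N+D)$. Since $p\ge\beta$, we may assume $\alpha\ge\beta$. Then Lemma 4.1 gives
$$
\mathbb P(p\le\alpha\mid E)\le\mathbb P(\Omega^c\mid E)+\mathbb P(y\in\mathcal G,\ U\le\alpha-\beta\mid E)\le\alpha . \qquad ∎
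$$

Because $p$ is monotone in $\theta_0$, inverting the test gives a selective lower confidence bound. Applying it to $-\theta$ gives an upper bound.

### 4.3. Computing the truncation sets

Each $\tilde q_j$ is the univariate quadratic
$$
\tilde q_j(s)=q_j(y)+s\,\frac{\nabla q_j^T\nabla f-2\operatorname{Tr}(QQ_j)}{\tau}+s^2\,\frac{\nabla f^TQ_j\nabla f}{\tau^2}.
$$
The numerator of the linear coefficient is an unbiased estimate of $\operatorname{Cov}(f,q_j)$. On each half-line, the sets $M$ and $S^\pm$ are found from the roots of $J$ quadratics, and all integrals are normal probabilities. No sampling is needed.

The margin is the smallest of $J$ distances to quadrics, and each distance is a generalized trust region problem (Moré, 1993). Any positive lower bound for $m$ may be used in (3), since enlarging $R$ preserves (4). One such bound is
$$
m(y)\ge\min\{\Delta(y),1\},\qquad \Delta(y):=\min_{1\le j\le J}\frac{q_j(y)}{c_j(y)} . \tag{17}
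$$
It holds because $|q_j(x)-q_j(y)|\le c_j(y)\|x-y\|$ when $\|x-y\|\le1$.

## 5. Verifying the selected model

Call the selection $E$ *correct* if $\mathbb Eq_j(y)>0$ for all $j$, that is, if the expected criterion makes the same comparisons as the observed one. For AIC over a list of models, this says that the selected model has the smallest risk on the list. For $r>0$ define
$$
\psi(r)=\sup_{\omega>0}\frac{\{\Phi(1/\omega-r)-\Phi(r-\omega)\}_+}{\Phi(1/\omega)-\Phi(-\omega)} .
$$

**Theorem 5.1.** *Let $y\sim N(\mu,I_n)$, and let $E$ be a quadratic selection event that is not correct. Then*
$$
\mathbb P\{m(y)>r\mid y\in E\}\le\psi(r).
$$
*No smaller bound holds for all such $\mu$ and $E$. For $r\ge1$ we have $\psi(r)\le2\bar\Phi(\sqrt{r^2-1})$.*

*Proof.* For an interval $(l,b)$, let $\pi(l,b)$ be the standard normal measure of $(l+r,b-r)$ divided by that of $(l,b)$. This ratio does not decrease when the interval is enlarged. Indeed, when $b-l>2r$,
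$$
\frac{\partial\log\pi}{\partial b}=\Big(\int_0^{b-l-2r}e^{(b-r)x-x^2/2}dx\Big)^{-1}-\Big(\int_0^{b-l}e^{bx-x^2/2}dx\Big)^{-1}\ge0,
$$
and the argument for the left endpoint is symmetric. Note that $\psi(r)=\sup_\omega\pi(-\omega,1/\omega)$. Letting $\omega$ tend to $0$ or $\infty$ shows that $\psi(r)$ also bounds $\pi$ on the two half-lines ending at $0$.

Choose $j$ with $\mathbb Eq_j(y)\le0$, and put $F=q_j-\mathbb Eq_j(y)$. Then $E\subset\{F>0\}$. Write $y=z+tv$ as in Lemma 3.1. On this line $F$ is a quadratic with standard normal mean zero, so
$$
F(z+sv)=d_2(s^2-1)+d_1s
$$
for some $d_1,d_2$. If both vanish, the line misses $E$. Otherwise the set of roots is $\{0\}$, or $\{-\omega,1/\omega\}$ for some $\omega>0$.

A component of the open set $\{s:z+sv\in E\}$ contains no root. It therefore lies in $(-\omega,1/\omega)$ or on one side of $0$, and in either case its ratio $\pi$ is at most $\psi(r)$. If $m(y)>r$, then $[t-r,t+r]$ lies in the component containing $t$, because $\|v\|\le1$. Conditioning on $z$, $v$ and this component proves the bound.

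For sharpness, take $n=1$ and $q_1(y)=k-y^2$. This is the event that a criterion with penalty $k$ leaves out a single variable. Put $\sqrt k=(\omega+1/\omega)/2$ and $\mu=(\omega-1/\omega)/2$. Then $\mathbb Eq_1(y)=0$ and $E-\mu=(-\omega,1/\omega)$, so the conditional probability equals $\pi(-\omega,1/\omega)$.

Finally, $[t-r,t+r]\subset(-\omega,1/\omega)$ implies $(t-r)(t+r)\ge-1$, that is, $t^2\ge r^2-1$. Conditioning a standard normal variable on an interval containing $0$ makes its absolute value stochastically smaller. This gives the last claim. ∎

If the $q_j$ are affine, then $d_2=0$, and the proof gives the familiar bound $2\bar\Phi(r)$ from rank verification. Table 2 shows that quadratic comparisons cost little more. Neither row depends on the design, the group sizes or the number of competitors.

**Table 2.** Margin, in units of $\sigma$, needed to declare the selection correct. The second row solves $\psi(r)=\alpha$ numerically.

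| Level $\alpha$ | 0.10 | 0.05 | 0.01 |
|---|---|---|---|
| Affine selection | 1.64 | 1.96 | 2.58 |
| Quadratic selection | 1.77 | 2.08 | 2.69 |

The same threshold applies along a whole path. Call a step of forward stepwise correct if each of its comparisons (1), with the path held fixed, has positive expectation.

**Corollary 5.2.** *Let $\psi(r)\le\alpha$. Report the longest initial segment of the forward stepwise path whose selection event has margin greater than $r$. The probability that this segment contains an incorrect step is at most $\alpha$.*

*Proof.* Consider the ordered sequences of groups whose last step is their only incorrect step. Their selection events are disjoint. Margins do not increase along a path, so an error requires that $y$ lie in one of these events with margin greater than $r$. Apply Theorem 5.1 to each event and sum. ∎

## 6. Theory and power

We now consider a sequence of problems in which $n$, $\mu$, $E$ and $\theta$ may all vary. Put
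$$
\kappa=\|Q\|/\sqrt V .
$$
The condition $\kappa\to0$ is equivalent to asymptotic normality of $\{f(y)-\theta(\mu)\}/\sqrt V$. Indeed, the cumulant of order $i\ge3$ of this variable is $O(\kappa^{i-2})$, and its fourth cumulant is at least $48\kappa^4$. The condition holds when $\|\nabla f(\mu)\|/\|Q\|\to\infty$. It also holds at every signal strength when $\|Q\|_F/\|Q\|\to\infty$, as for a group of growing rank.

Throughout this section $L=8R$, and convergence in probability is conditional on $E$.

**Theorem 6.1.** *Let $\theta(\mu)=\theta_0$ and $\beta\to0$. Suppose there is a sequence $\delta\in(0,1]$ such that*
$$
\mathbb P\{|\Delta(y)|\le\delta\}=o\{\mathbb P(E)\},\qquad \kappa\ell^4=o(\delta^5). \tag{18}
$$
*Then $p-U\to0$ and $p_0-U\to0$ in probability. In particular, both $p$ and $p_0$ converge in distribution to $U[0,1]$ conditional on $E$.*

*Proof.* All statements below hold with conditional probability tending to one. By (17) and (18), $m\ge\delta$, so $R\le3\ell/\delta$ and $\kappa R^4=o(\delta)$.

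Apply Theorem 3.2 to $\hat V$, whose gradient is $4Q\nabla f$. Using $\|\nabla f\|^2\le\hat V+V$, we get
$$
|\hat V/V-1|\le4R\kappa(\hat V/V+1)^{1/2}+8R^2\kappa^2 .
$$
Hence $\hat V/V\to1$. It follows that $\hat V\ge\|Q\|_F^2$, $\hat\kappa\le2\kappa$ and $\eta L^2=o(\delta)$. Theorem 3.2 applied to $f$ gives $|T|\le\sqrt3R+(1+R^2)\hat\kappa\le2R$. So (11) holds, as does the event $\Omega$, and all the estimates in the proof of Theorem 4.2 are available. We again take $\tau=1$.

Each of $U$, $p_0$ and $N/(N+D)$ is an integral over $s\ge0$, divided by that integral plus one over $s\le0$. For $p_0$ we use the weight $e^{-Ts-s^2/2}$. It suffices to show that corresponding integrals differ by $o_p(Z_E)$. There are three sources of difference.

*Weights.* On $[-L,L]$ all the weights lie between $w^-$ and $w^+$. Their ratios are at most $e^{3\eta L^2}\to1$.

*Tails.* Suppose $\eta\le1/12$. At $s=\pm L$ each weight is at most $e^{16R^2-24R^2}$. Beyond these points, the logarithms of $w_y$ and of $e^{-Ts-s^2/2}$ fall at rate at least $4R$. For $w_y$ this follows from (16) and monotonicity on $I(y)$. So every contribution from $|s|>L$, including the second term of $N$, is at most $e^{-8R^2}$.

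On the other hand, (14) shows that $y_s\in E$ for $|s|<\min(m,1)/3$. On one half of this interval $w_y\ge e^{-1}$. Since $R\ge\max(1,1/m)$, we obtain $Z_E\ge1/(9R)$. The tails are therefore $o(Z_E)$, because $R\ge\sqrt{2\ell}\to\infty$.

*Truncation sets.* Within $[-L,L]$, all the sets of integration lie between $S^-$ and $S^+$. If $s\in S^+\setminus S^-$, then (15) gives
$$
\Big|\min_jq_j(y_s)/c_j(y)\Big|\le2\eta L .
$$
By (14), $c_j(y)\le(1+6L)c_j(y_s)$. Hence $|\Delta(y_s)|\le2\eta L(1+6L)\le\delta$. The integral of $w_y$ over $S^+\setminus S^-$ is thus at most $Z_B$, where $B=\{|\Delta|\le\delta\}$. By Lemma 4.1,
$$
\mathbb E[1_{\mathcal G}Z_B/Z_E\mid E]\le\mathbb P(B)/\mathbb P(E)\to0 .
$$

This proves the two convergences in probability. The limit law follows from Lemma 4.1, since $\mathbb P(\mathcal G\mid E)\to1$. ∎

The first part of (18) asks that a thin layer around the boundary of $E$ be much less likely than $E$ itself. The next result gives conditions that do not involve the shape of $E$.

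**Corollary 6.2.** *Suppose $\beta\to0$.*

*(a) Condition (18) holds if $\kappa\ell^4\{J/\mathbb P(E)\}^{13}\to0$. In particular, suppose $J$ is bounded, $\mathbb P(E)$ is bounded below and $\kappa\to0$. Then at $\theta_0=\theta(\mu)$ the statistic $p_0$ is asymptotically uniform given $E$, and so is $p$ provided $\kappa\log^4(1/\beta)\to0$.*

*(b) Suppose $J$ is bounded, $\mathbb P(E)$ is bounded below and $\kappa\ell^4\to0$. If $\theta(\mu)-\theta_0=O(\sqrt V)$, then $p-p_0\to0$ in probability. If $\{\theta(\mu)-\theta_0\}/\sqrt V\to\infty$, then $p\to0$ in probability.*

*Proof.* (a) Let $V_j=\operatorname{Var}q_j(y)$. Direct calculation gives $\mathbb Ec_j(y)^2\le5V_j$. Carbery and Wright (2001) show that a nonzero Gaussian polynomial $q$ of degree at most two satisfies $\mathbb P\{|q|\le x(\mathbb Eq^2)^{1/2}\}\le Cx^{1/2}$, with $C$ an absolute constant. Hence
$$
\mathbb P(|\Delta|\le\delta)\le\sum_j\Big[\mathbb P\big(c_j>\delta^{-1/5}V_j^{1/2}\big)+\mathbb P\big(|q_j|\le\delta^{4/5}V_j^{1/2}\big)\Big]\le(C+5)J\delta^{2/5}. \tag{19}
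$$
The hypothesis allows a choice of $\delta$ with $\kappa\ell^4=o(\delta^5)$ and $\delta=o[\{\mathbb P(E)/J\}^{5/2}]$. This gives (18). The statistic $p_0$ does not involve $\beta$, so in studying it we may let $\beta\to0$ as slowly as needed.

(b) By the proof of Theorem 6.1, the first three conditions in (11) hold with probability tending to one. Put $s_0=\min(\Delta,1)/6$. By (19), $1/s_0=O_p(1)$. For $|s|\le1/6$, the formula in Section 4.3 gives $|\tilde q_j(s)-q_j(y)|\le\frac52c_j|s|$. Hence $[-s_0,s_0]\subset S^-$.

Suppose first that $\theta(\mu)-\theta_0=O(\sqrt V)$. Then $T=O_p(1)$, both at $\theta_0$ and at the true value, and so $Z_E=O_p(1)$. The sets $S^\pm$ do not depend on $\theta_0$. The proof of Theorem 6.1 therefore shows that the length of $S^+\setminus S^-$ within any fixed bounded interval tends to zero in probability. The weights at $\theta_0$ have Gaussian tails, and their ratios on $[-L,L]$ tend to one. The denominators are bounded away from zero in probability, because they include $[-s_0,s_0]$. Thus $p-p_0\to0$.

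In the second case $T\to\infty$. For $T>0$ we have $N\le1/T$ and $D\ge(e^{Ts_0}-1)/(2T)$. Therefore $p\le\beta+2e^{-Ts_0}\to0$. ∎

For forward stepwise with a bounded number of groups, Corollary 6.2 covers every path whose probability is bounded below and every target with $\kappa\to0$. It places no further condition on the design, the group sizes or the mean. It also covers the example of Section 1.1 for each fixed $c$.

Several limitations remain. The variance is assumed known and the errors Gaussian. The test (10) is conservative in finite samples, and we do not prove that it has optimal power. Its constants are crude, so it is close to (9) only when $\hat\kappa$ is very small, and it cannot reject when (11) fails. Theorems 3.2 and 5.1 need no such smallness, and they are the results to use for small groups with weak signals.
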